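# Forbidding actions in decomposed linear programs without new variables: tight bounds on the number of constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Waserhole, Gayon and Jost gave a compact Linear Program (LP) for action decomposed continuous-time Markov decision processes, and showed that any set of actions can be forbidden by adding constraints and no variables. We determine, up to a constant factor in the exponent, how many constraints are needed in the worst case to forbid $m$ actions when the LP only has to approximate the optimal average cost. Processes are irreducible and costs are nonnegative. The constraints must keep every allowed action, and they are chosen before the rates and costs.

For one state, the number of constraints for a factor $\rho\ge1$ is $2^{\Theta(m^{1/3}+\sqrt m/\rho)}$. Below a threshold $2^{\Theta(m^{1/3})}$, the LP may accept a policy that plays forbidden actions with probability one, already with three types of events. From two states on, the number is $2^{\Theta(\sqrt m)}$ for every $\rho$. With at most $k$ sub-actions per event, the number needed for some finite factor is $m^{\Theta(k/\log k)}$, until $k$ reaches $m^{1/3}$ for one state and $\sqrt m$ for several states.

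**Keywords:** Continuous-time Markov decision process; Action decomposability; Linear programming; Forbidden vertices; Lower bounds.

## 1 Introduction

In many queueing control problems, an action consists of one sub-action for each type of event, and rates and costs add up over the events. Waserhole et al. (2013) call such a model an action Decomposed Continuous-Time Markov Decision Process (D-CTMDP). For $n$ events with $k$ sub-actions each, their decomposed LP has about $nk$ variables per state instead of $k^n$.

An advantage of this LP is that it survives the removal of actions. By their Theorem 2, any list of actions can be forbidden by linear constraints on the existing variables, and these constraints depend on the list alone. Their Proposition 1 warns that the constraints may outnumber the remaining actions. This leaves two possible improvements. A short list might always need few constraints. Failing that, few constraints might still give a useful bound on the optimal cost.

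**Example – Offers in a multi-class M/M/1 queue.** *A server with a finite buffer receives $n$ classes of customers. For each class, the controller picks an offer from a menu. The offer fixes a positive arrival rate and a cost rate for that class. Management rules out $m$ combinations of offers. We would like to translate this list into constraints once, and to reuse them whenever demand or costs change.*

Our contribution is to settle how far both improvements can go. Throughout, costs are nonnegative, processes are irreducible, and constraints depend on the list alone and keep all allowed actions. The table gives the worst-case number of constraints per state. The hidden constants are absolute, and in particular they do not depend on $n$.

| Requirement on the LP value | One state | Two or more states |
|---|---|---|
| Within a factor $\rho\ge1$ | $2^{\Theta(m^{1/3}+\sqrt m/\rho)}$ | $2^{\Theta(\sqrt m)}$ |
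| Within some finite factor, with at most $k$ sub-actions per event | $m^{\Theta(\kappa/\log\kappa)}$, $\kappa=\min\{k,m^{1/3}\}$ | $m^{\Theta(\kappa/\log\kappa)}$, $\kappa=\min\{k,\sqrt m\}$ |

With one state, accuracy can thus be traded for size until $\rho$ is about $m^{1/6}$. With two states, the order of the exponent is the same for every $\rho$. We also show that the worst-case error of any inexact system of constraints grows exponentially with the number of states, and we identify the base of this exponential.

The closest earlier work concerns deleting vertices from the cube, which is our setting with $k=2$ and one state. Angulo et al. (2015) give formulations of size $O(nm)$ that use additional variables. In the original variables, Angulo (2026) shows that the number of facets is linear in $n$ for fixed $m$, and can be superpolynomial for polynomial $m$. He also studies the gaps of specific families of cuts. Proposition 1 of Waserhole et al. rests on the 0/1-polytopes of Bárány and Pór (2001). The thresholds for a finite factor cannot be seen on the cube, where the second row of the table is polynomial. With two events, the allowed actions span the edge polytope of a bipartite graph. A lower bound $2^{\Omega(\sqrt m)}$ for *exact* descriptions can be read from the facets found by Ohsugi and Hibi (1998), and we do not claim it as new. Faenza and Sanità (2015) prove lower bounds for approximating knapsack polytopes in the original variables. Other borrowed ideas are credited where they are used.

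Section 2 defines the model. Section 3 relates the error of the LP to the number of states. Sections 4 and 5 prove the lower and upper bounds, and Section 6 combines them. Two counting lemmas are given in the appendix.

## 2 Action decomposed processes with forbidden actions

### 2.1 Definition

Let $A_1,\dots,A_n$ be disjoint finite sets of sub-actions, one for each event. Put $E=\bigcup_iA_i$ and $A=\prod_iA_i$. A set $X\subsetneq A$ of at most $m$ actions is *forbidden*, and the other actions are *allowed*. For $x\in\mathbb R^E$ and $T\subseteq E$, we write $x(T)=\sum_{u\in T}x_u$. We regard an action $a$ as a subset of $E$, with incidence vector $\chi^a$. Let

$$\Delta=\{x\in\mathbb R_+^E:\ x(A_i)=1\ \ \forall i\},\qquad P=\operatorname{conv}\{\chi^a:\ a\in A\setminus X\}.$$

An inequality is *valid* if it holds on $P$. A *relaxation of size $N$* is the set $Q$ of points of $\Delta$ that satisfy $N$ given valid linear inequalities.

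A D-CTMDP on a finite state set $S$ is given by rate vectors $\lambda_{s,t}\in\mathbb R_+^E$ for $s\ne t$ and cost vectors $c_s\in\mathbb R_+^E$. A *decomposed policy* selects $x_s\in\Delta$ in each state. The process then moves from $s$ to $t$ at rate $\lambda_{s,t}\cdot x_s$ and pays at rate $c_s\cdot x_s$. We assume that every decomposed policy gives an irreducible chain, and we denote its average cost by $g(x)$.

### 2.2 LP formulation

For $Q=\{x\in\Delta:Bx\le b\}$, the decomposed LP of Waserhole et al. (2013), written for costs, is

$$\begin{aligned}
g_Q=\min\ &\sum_s c_s\cdot\pi_s\\
\text{s.t. }&\sum_{t\ne s}\lambda_{s,t}\cdot\pi_s=\sum_{t\ne s}\lambda_{t,s}\cdot\pi_t,&&\forall s,\\
&\pi_s(A_i)=\varpi_s,&&\forall s,\ \forall i,\\
&B\pi_s\le b\,\varpi_s,\quad \pi_s\ge0,&&\forall s,\\
&\sum_s\varpi_s=1.
\end{aligned}$$

The substitution $\pi_s=\varpi_sx_s$ shows that $g_Q$ is the minimum of $g(x)$ over policies with all $x_s\in Q$. A point of $P$ has the same rates and costs as a randomization over allowed actions. Hence $g_P$ is the true optimal cost, and $g_Q\le g_P$.

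**Definition 1.** The *gap* $\operatorname{gap}_d(Q)$ is the least $\rho\ge1$ such that $g_P\le\rho\,g_Q$ for every D-CTMDP with $d$ states. It is infinite if there is no such $\rho$.

With one state, the condition is $\min_Pc\cdot x\le\rho\min_Qc\cdot x$ for all $c\ge0$. Giving every state the same cost vector shows that $\operatorname{gap}_1(Q)\le\operatorname{gap}_d(Q)$.

### 2.3 Normalized costs

For a forbidden action $o$, define the polyhedron

$$C_o=\{c\in\mathbb R_+^E:\ c(o)=0,\quad c(a)\ge1\ \ \forall a\in A\setminus X\}.$$

**Lemma 1.** *(a) If $c\cdot x\ge1/\rho$ for all $x\in Q$, $o\in X$ and $c\in C_o$, then $\operatorname{gap}_1(Q)\le\rho$.*

*(b) The inequalities $c\cdot x\ge1$, for $o\in X$ and $c$ a vertex of $C_o$, describe $P$ within $\Delta$.*

**Proof:** Given $c\in\mathbb R^E$, let $o$ be a cheapest action of $A$. Obtain $\hat c\ge0$ by subtracting $c_{o_i}$ on each $A_i$, so that $c\cdot x=c(o)+\hat c\cdot x$ on $\Delta$. Let $\delta=\min_P\hat c\cdot x$. If $\delta>0$, then $o\in X$ and $\hat c/\delta\in C_o$. The hypothesis of (a) therefore gives $\min_Qc\cdot x\ge c(o)+\delta/\rho$, which also holds if $\delta=0$. Taking $c\ge0$ proves (a).

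Every point of $C_o$ dominates a convex combination of its vertices. The relaxation in (b) thus satisfies the hypothesis with $\rho=1$. It has the same minimum as $P$ for every $c\in\mathbb R^E$, so it equals $P$. □

## 3 From one state to several states

With several states, a policy matters through ratios of rates. The relevant distance from $Q$ to $P$ is therefore multiplicative.

**Definition 2.** The *distortion* $r(Q)\in[1,\infty]$ is the infimum of the numbers $r\ge1$ such that every $x\in Q$ has some $y\in\operatorname{cone}(P)$ with $x\le y\le rx$.

Since $\operatorname{cone}(P)$ is closed, $r(Q)=1$ only if $Q=P$. The upper bound below is an entrywise perturbation argument of the kind given by O'Cinneide (1993).

**Theorem 1.** *For every $d\ge1$, $\operatorname{gap}_d(Q)\le r(Q)^d$. For every $d\ge2$, $\operatorname{gap}_d(Q)\ge r(Q)^{d-1}$.*

**Proof:** Let $\Theta_s(x)$ be the sum, over the spanning trees of $S$ directed towards $s$, of the product of the transition rates on the tree. By the Markov chain tree theorem (see Anantharam and Tsoucas, 1989), the stationary distribution is proportional to $(\Theta_s)_{s\in S}$. Thus

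$$g(x)=\frac{\sum_s(c_s\cdot x_s)\,\Theta_s(x)}{\sum_sx_s(A_1)\,\Theta_s(x)}.$$

The numerator and denominator have nonnegative coefficients and are linear in each vector $x_s$. If $x_s\le y_s\le rx_s$ for all $s$, replacing $x$ by $y$ multiplies the quotient by at most $r^d$. Rescaling each $y_s\in\operatorname{cone}(P)$ to a point of $P$ does not change the quotient. This proves the upper bound.

For the lower bound, let $1\le r<r(Q)$. For some $x\in Q$, the compact set $\{y:x\le y\le rx\}$ misses $\operatorname{cone}(P)$. Take $\gamma$ with $\gamma\cdot y\ge0$ on the cone and $\gamma\cdot y<0$ on this set. Write $\gamma=\alpha-\beta$ with its positive and negative parts. Then

$$\alpha\cdot y\ge\beta\cdot y\quad\forall y\in P,\qquad r\,\alpha\cdot x<\beta\cdot x.$$

Adding a small constant to all entries of $\alpha$ and $\beta$ makes them positive and preserves both relations.

Consider a queue with states $0,\dots,d-1$. In state $0$, customers arrive at rate $\varepsilon$. In state $s\ge1$, they arrive at rate $\varepsilon\,\alpha\cdot x_s$ and are served at rate $\beta\cdot x_s$. An arrival in state $d-1$ is lost at unit cost, and there is no other cost. The birth-and-death formula gives

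$$g=\varpi_0\,\varepsilon^d\prod_{s=1}^{d-1}\frac{\alpha\cdot x_s}{\beta\cdot x_s}.$$

As $\varepsilon\to0$, we have $\varpi_0\to1$ uniformly over policies. Hence $g_P\ge(1-o(1))\varepsilon^d$, while using $x$ in every state gives $g_Q\le\varepsilon^dr^{-(d-1)}$. □

In particular, a guarantee that holds for every buffer size forces $Q=P$.

## 4 Lower bounds

Each construction exhibits many points that a good relaxation must exclude, and shows that one valid inequality excludes few of them.

### 4.1 Unbounded gap with one state

**Proposition 1.** *Let $\ell,q\ge1$ be integers. There is an instance with $3q$ events, $2\ell$ sub-actions per event and at most $(2\ell)^{3q}$ forbidden actions with the following property. Every relaxation of size less than $(32/27)^{\ell q/3}$ contains a point whose support contains no allowed action. Such a relaxation has infinite gap for every $d$.*

**Proof:** First let $q=1$. Each $A_i$ is a copy of $V=\{\pm1,\dots,\pm\ell\}$. An action is allowed if and only if two of its three sub-actions are opposite. For $\sigma\in\{\pm1\}^\ell$, let $x^\sigma$ be uniform on $\{\sigma_jj:1\le j\le\ell\}$ in each event. Every action in its support is forbidden.

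Take a valid inequality. Using $x(A_1)=1$, write it as $\gamma\cdot x\ge0$. Let $\bar\gamma_v$ be the sum of the coefficients of the three copies of $v$. Summing over the three cyclic shifts of the allowed action $(j,-j,v)$ gives

$$\bar\gamma_j+\bar\gamma_{-j}+\bar\gamma_v\ge0,\qquad\forall j,\ \forall v.$$

The point $x^\sigma$ violates the inequality exactly when $\sum_j\bar\gamma_{\sigma_jj}<0$. If this ever happens, we can scale so that $\min_v\bar\gamma_v=-1$. Then $\bar\gamma_{\pm j}\ge-1$ and $\bar\gamma_j+\bar\gamma_{-j}\ge1$.

Put $z=2^{1/3}$. On the region $\{\alpha,\beta\ge-1,\ \alpha+\beta\ge1\}$, the decreasing convex function $z^{-\alpha}+z^{-\beta}$ is largest at $(-1,2)$. For uniform $\sigma$, Markov's inequality and independence give

$$\Pr[\gamma\cdot x^\sigma<0]\le\prod_j\mathbb E\,z^{-\bar\gamma_{\sigma_jj}}\le\Big(\frac{z+z^{-2}}2\Big)^{\ell}=\Big(\frac{27}{32}\Big)^{\ell/3}.\tag{1}$$

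For general $q$, take $q$ copies of this instance, and forbid an action when all its $q$ triples are forbidden. Draw an independent $\sigma$ for each copy. On $\Delta$, any valid inequality can be written as $c\cdot x\ge\delta$, where $c\ge0$ has a zero in every $A_i$. Its restriction to one copy, with the same $\delta$, is valid for that copy, because an allowed triple can be completed at no cost. A point that violates the inequality violates all $q$ restrictions. By (1), this has probability at most $(27/32)^{\ell q/3}$.

By the union bound, a relaxation $Q$ of the stated size contains one of our points. Give cost $0$ to the support of this point and cost $1$ to all other sub-actions. Then $g_Q=0$ and $g_P\ge1$. □

**Example – Offers in a multi-class M/M/1 queue (three classes).** *Take three classes and the list above with $q=1$. With fewer than $(32/27)^{\ell/3}$ constraints, there are costs for which the LP reports an average cost of $0$, although every admissible policy pays at least $1$. This holds whatever the arrival rates and the buffer size.*

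### 4.2 Prescribed gap with one state

**Proposition 2.** *For every integer $\ell\ge1$, there is an instance with two events and at most $9\ell^2$ forbidden actions in which every relaxation with $\operatorname{gap}_1\le\rho$ has size at least $2^{\ell/(3\rho)}$.*

**Proof:** Both sub-action sets are copies of $\{*\}\cup(\{1,\dots,\ell\}\times\{1,2,3\})$. An action is allowed if it uses $*$, or if it has the form $((j,b),(j,b'))$ with $b\ne b'$.

Let $\varepsilon=1/(3\rho)$. For $\sigma\in\{1,2,3\}^\ell$, let $x^\sigma$ put mass $\varepsilon$ on $*$ and mass $(1-\varepsilon)/\ell$ on each $(j,\sigma_j)$, in both events. Give cost $0$ to the sub-actions $(j,\sigma_j)$ and cost $1$ to the others. Allowed actions cost at least $1$, whereas $x^\sigma$ costs $2\varepsilon<1/\rho$. So the relaxation must exclude every $x^\sigma$.

Take a valid inequality $\gamma\cdot x\ge0$, and let $\bar\gamma_v$ be the sum of the coefficients of the two copies of $v$. The allowed pairs are symmetric, so $\bar\gamma_v+\bar\gamma_{v'}\ge0$ for each allowed pair $(v,v')$. In particular, $\bar\gamma_*\ge0$ and $\bar\gamma_v\ge-\bar\gamma_*$. If $\bar\gamma_*=0$, no $x^\sigma$ is excluded. Otherwise scale so that $\bar\gamma_*=1$.

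For uniform $\sigma$ and each $j$, we have $\mathbb E\,2^{-\bar\gamma_{(j,\sigma_j)}}\le1$. This is clear if the three values $\bar\gamma_{(j,b)}$ are nonnegative. If one equals $-\theta$ with $0<\theta\le1$, the other two are at least $\theta$. The expectation is then at most $(2^\theta+2\cdot2^{-\theta})/3$, a convex function equal to $1$ at $\theta=0$ and at $\theta=1$.

A violation requires $\sum_j\bar\gamma_{(j,\sigma_j)}<-\varepsilon\ell$. By Markov's inequality, it has probability at most $2^{-\varepsilon\ell}$. □

### 4.3 Unbounded gap with two states

The next proof combines Theorem 1 with the midpoint argument of Jeroslow (1975); see also Kaibel and Weltge (2015).

**Proposition 3.** *For every integer $\ell\ge2$, there is an instance with three events, at most $\ell$ sub-actions per event and $\ell(\ell-1)$ forbidden actions in which every relaxation of size less than $2^\ell-2$ has infinite gap for all $d\ge2$.*

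**Proof:** Let $A_1=\{\mathrm{on},\mathrm{off}\}$, and let $A_2,A_3$ be copies of $\{1,\dots,\ell\}$. Forbid $(\mathrm{on},j,j')$ whenever $j\ne j'$. Put $\varepsilon=1/(2\ell)$. For a nonempty proper subset $T$ of $\{1,\dots,\ell\}$, let $x^T$ give mass $\varepsilon$ to "on", be uniform on $T$ in $A_2$, and be uniform on the complement of $T$ in $A_3$.

Let $T\ne T'$, and let $j$ belong to exactly one of them. The midpoint of $x^T$ and $x^{T'}$ has mass at least $\varepsilon$ on both copies of $j$. It therefore equals $\varepsilon\chi^{(\mathrm{on},j,j)}+(1-\varepsilon)y$, with $y\in\Delta$ and $y_{\mathrm{off}}=1$. So the midpoint lies in $P$, and a valid inequality excludes at most one $x^T$.

A relaxation $Q$ of the stated size thus contains some $x^T$. No allowed action in the support of $x^T$ uses "on". Hence $r(Q)=\infty$, and Theorem 1 applies. □

## 5 Upper bounds

### 5.1 Light sub-actions

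In Sections 5.1 to 5.3 we assume $n\ge4$, adding events with a single sub-action if necessary. Fix $o\in X$ and $c\in C_o$. Call a sub-action *light* if it costs less than $1/4$, and let $L_i\ni o_i$ be the set of light sub-actions of $A_i$. Renumber the events so that $|L_1|\ge|L_2|\ge\cdots$, breaking ties by the original order. Put

$$L^*=\bigcup_{i\ge4}(L_i\setminus\{o_i\}).$$

**Lemma 2.** *Substituting at most four light sub-actions of distinct events into $o$ gives a forbidden action. Consequently, $|L_1||L_2||L_3|\le m$ and $|L^*|\le\min\{m,4m^{1/4}\}$.*

**Proof:** Such an action costs less than $1$, so it is forbidden. This gives all the claims except $|L^*|\le4m^{1/4}$.

For $j=1,\dots,4$, let $n_j$ be the sum of $|L_i|-1$ over $i\equiv j\pmod 4$. Then $n_1\ge n_2\ge n_3\ge n_4$ and $|L^*|\le4n_4$. Substituting one light sub-action outside $o$ from each residue class gives $n_1n_2n_3n_4$ distinct forbidden actions. Hence $n_4^4\le m$. □

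### 5.2 Approximate action space reduction

The set $L^*$ is small enough for its costs to be rounded and listed. The set $L_3$ has $2^{O(m^{1/3})}$ possible values. We avoid listing $L_1$ and $L_2$ by cutting $L_2$ into pieces and writing a Hall-type inequality for each piece.

**Proposition 4.** *For every integer $h\ge1$, every instance has a relaxation of size $2^{O(m^{1/3}+\sqrt m/h)}$ with $\operatorname{gap}_1\le16h$.*

**Proof:** For each $o\in X$ and $c\in C_o$, we construct valid inequalities that imply $c\cdot x\ge1/(16h)$. We then count the distinct inequalities that arise. Lemma 1(a) gives the result.

*The inequalities.* Define $c'$ to be zero on the first three events. For $i\ge4$, set $c'_u=\lfloor8mc_u\rfloor/m$ on $L_i$ and $c'_u=1$ on $A_i\setminus L_i$. Then $0\le c'\le8c$. Moreover,

$$a\notin X\ \text{ and }\ (a_1,a_2,a_3)\in L_1\times L_2\times L_3\quad\Longrightarrow\quad c'(a)\ge1.\tag{2}$$

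This is clear if some $a_i$ is not light. Otherwise, $\sum_{i\ge4}c_{a_i}>1/4$ gives $c'(a)\ge2-|L^*|/m\ge1$.

For $T\subseteq A_2$, let $\Gamma(T)=\{a_1:\ a\notin X,\ a_2\in T,\ a_3\in L_3,\ c'(a)<1\}$. Every allowed action satisfies

$$x(T)\le x(\Gamma(T))+x(A_3\setminus L_3)+c'\cdot x.\tag{3}$$

If $T\subseteq L_2$, then $\Gamma(T)$ misses $L_1$ by (2). The right side of (3) is then at most $8\sum_{u\notin A_2}c_ux_u$.

*The pieces.* Let $p=|L_2|$. Let $H$ be the set of sub-actions of $A_2$ that occur in at least $p$ forbidden actions. Then $|H|\le m/p$, and $L_2\subseteq H$ by Lemma 2. Partition $H$ into at most $h$ blocks of size at most $\alpha=\lceil m/(ph)\rceil$, by a rule that depends only on the event and on $p$. Cut the part of $L_2$ in each block into pieces of size $\beta=\lceil p/h\rceil$, with at most one smaller piece per block. This gives at most $2h$ pieces.

We include (3) for each piece $T$. Summing these inequalities gives

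$$1=x(L_2)+x(A_2\setminus L_2)\le16h\sum_{u\notin A_2}c_ux_u+4\sum_{u\in A_2}c_ux_u\le16h\;c\cdot x.$$

*The count.* Inequality (3) is determined by the following data.

- **The action $o$ and the first three events.** There are at most $m$ choices for $o$. Given $o$, at most $m-1$ sub-actions outside $o$ can be light, by Lemma 2. Each of the three events contains one of them or is fixed by the tie-breaking rule. This gives at most $m^4$ choices in all.
- **The vector $c'$.** It is determined by $L^*$ and by one of $2m$ values for each element of $L^*$. This gives $m^{O(m^{1/4})}$ choices.
- **The set $L_3$.** Let $b=|L_3|\le m^{1/3}$. Each element of $L_3$ occurs in at least $b^2$ forbidden actions, and $A_3$ has at most $m/b^2$ such elements. By Lemma 3, each $b$ gives at most $(em/b^3)^b\le\exp(3m^{1/3})$ choices.
- **The piece $T$.** Fix $p\le\sqrt m$. If $p\le h$, then $T$ is a single element of $H$, with at most $m$ choices. Otherwise $h<p\le m/p$, so $\beta\le\alpha$ and $\alpha\beta\le4m/h^2$. By Lemma 3, there are at most $h(e\alpha/\beta)^\beta\le m\exp(4\sqrt m/h)$ choices.

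The product is $2^{O(m^{1/3}+\sqrt m/h)}$. □

### 5.3 Exact action space reduction

For the cube, Benchetrit et al. (2018, Lemma 9) bound the size of facet coefficients by splitting them at $1/2$ and eliminating the large ones. The first step below adapts this idea to arbitrary sub-action sets. The last step identifies a vertex by a sum of normals, in the spirit of the degree vectors of Postnikov (2009).

**Proposition 5.** *For every instance, $2^{O(\sqrt m)}$ inequalities describe $P$ within $\Delta$.*

**Proof:** By Lemma 1(b), it suffices to fix $o\in X$ and show that $C_o$ has $2^{O(\sqrt m)}$ vertices.

Identify an action with the set $F$ of its sub-actions outside $o$. Call such a set *free* if one of its subsets is allowed, and *blocked* otherwise. There are at most $m$ blocked sets. On the coordinates outside $o$, the polyhedron $C_o$ is defined by $c\ge0$ and by $c(F)\ge1$ for all free $F$.

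If $\{u\}$ is free, then $c_u\ge1$ makes all other constraints involving $u$ redundant. So $c_u=1$ at every vertex, and we delete $u$. Let $U$ be the set of remaining coordinates, and let $C\subseteq\mathbb R^U$ be the resulting polyhedron.

Let $\deg u\ge1$ be the number of blocked sets of size one or two that contain $u$. The degrees sum to at most $2m$. For $t=1,2,4,\dots$, put

$$D_t=\{u\in U:\ t/2<\deg u\le t\},\qquad\text{so that }|D_t|\le4m/t.$$

Call $J\subseteq U$ *thin* if $|J\cap D_t|\le6t$ for all $t$. By Lemma 4, there are $2^{O(\sqrt m)}$ thin sets, each of size $O(\sqrt m)$. We will encode each vertex of $C$ by a thin set and $O(\sqrt m)$ further bits.

Fix a vertex $c$. A free set is *tight* if it costs exactly $1$. Two sub-actions are *compatible* if they belong to different events. The *leaders* of a nonempty set $D\subseteq U$ are a cheapest element of $D$ and, if one exists, a cheapest element of $D$ compatible with it. They have the following property:

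(L) If $v$ is compatible with $u\in D$, then $v$ is compatible with a leader $u'$ of $D$ such that $c_{u'}\le c_u$.

Indeed, the first leader works unless it shares its event with $v$, and in that case the second one works.

*Step 1: a core that determines $c$.* Call a compatible pair *cheap* if it costs less than $1$. Cheap pairs are blocked. Let $K_0$ be the union of a maximal family of disjoint cheap pairs. By (L), the partner of each element of $K_0\cap D_t$ forms a cheap pair with a leader of $D_t$. A leader lies in at most $t-1$ blocked pairs, so

$$|K_0\cap D_t|\le2t-2.\tag{4}$$

We now define a set $K$ and, for each $u\notin K$, an affine function $\tau_u$ of $y\in\mathbb R^K$.

- If all elements outside $K_0$ cost at least $1/2$, put $K=K_0$ and $\tau_u=1/2$.
- Otherwise let $z$ be a cheapest element outside $K_0$, and put $K=K_0\cup\{z\}$. Set $\tau_u(y)=1-y_z$ if $u$ is compatible with $z$, and $\tau_u(y)=y_z$ if it is not.

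In the first case, mentions of $z$ below are to be ignored. In both cases, $c_u\ge\tau_u(c)\ge0$, because no cheap pair avoids $K_0$. For compatible $u,v\notin K$, either $\tau_u+\tau_v$ is identically $1$, or $\tau_u(c)+\tau_v(c)>1$. This gives:

(T) If a tight set contains distinct $u,v\notin K$, then $c_u=\tau_u(c)$, $c_v=\tau_v(c)$, the sum $\tau_u+\tau_v$ is identically $1$, and all other elements of the set cost $0$.

For $u\notin K$, let $\mathcal G_u$ consist of $\tau_u$ and the functions $1-y(F)$, where $F\subseteq K$ and $F\cup\{u\}$ is free. Every $f\in\mathcal G_u$ satisfies $f(c)\le c_u$. Call $f$ *active* if equality holds.

Some function in $\mathcal G_u$ is active. Indeed, if $\tau_u$ is not, then $c_u>0$. Since $c$ is a vertex, $u$ lies in a tight set, and by (T) the other elements of this set are in $K$. Therefore

$$c_u=\max_{f\in\mathcal G_u}f(c),\qquad\forall u\notin K.\tag{5}$$

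*Step 2: a thin set of witnesses.* For $u\notin K$, let $R_u\subseteq\mathbb R^K$ be spanned by the gradients of the differences of active functions in $\mathcal G_u$. Let $R_0$ be spanned by the incidence vectors of the tight subsets of $K$ and by the unit vectors $e_v$ with $v\in K$ and $c_v=0$. We claim that

$$R_0+\sum_{u\notin K}R_u=\mathbb R^K.\tag{6}$$

Let $\delta\in\mathbb R^K$ be orthogonal to the left side. For $u\notin K$, define $\delta_u=\nabla f\cdot\delta$, which is the same for all active $f\in\mathcal G_u$.

If $c_u=0$, then $\delta_u=0$. For $u\in K$, this follows from the definition of $R_0$. For $u\notin K$, we must have $\tau_u=y_z$ and $c_z=0$, so $\tau_u$ is active and $\delta_u=\delta_z=0$.

Also, $\delta(F)=0$ for every tight $F$. This holds by construction if $|F\setminus K|\le1$, and by (T) otherwise. Thus $c\pm\varepsilon\delta\in C$ for small $\varepsilon$. As $c$ is a vertex, $\delta=0$, which proves (6).

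Few of the spaces $R_u$ are needed in (6). Fix $t$ such that $D=D_t\setminus K$ is nonempty. For $u\in D$, let $V_u$ be the set of $v\in K$ that are compatible with $u$ and satisfy $c_u+c_v\le1$. The vectors of $R_u$ are supported on $V_u\cup\{z\}$. By (L), $V_u$ is contained in the union of the sets $V_{u'}$ over the leaders $u'$ of $D$.

For a leader $u'$, all but at most $t-1$ elements $v\in V_{u'}$ form a free pair with $u'$. Each such pair is tight, so $1-y_v$ is active in $\mathcal G_{u'}$. Hence $R_{u'}$ contains $e_v-e_{v'}$ for any two such elements. After adding at most $t$ vectors to $R_{u'}$, its span contains every vector supported on $V_{u'}$.

The sum of the leaders' spaces therefore has codimension at most $2t+1$ in $\sum_{u\in D}R_u$. So the spaces of at most $2t+3$ elements of $D$ generate this sum. Let $W$ collect these elements over all $t$. Then (6) still holds with the sum restricted to $W$. By (4), the set $J=K\cup W$ satisfies

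$$|J\cap D_t|\le(2t-2)+1+(2t+3)\le6t,$$

so it is thin.

*Step 3: the encoding.* Let $C'\subseteq\mathbb R^J$ be defined by

$$y_v\ge0\ \ (v\in K),\qquad y(F)\ge1\ \ (F\subseteq K\text{ free}),\qquad y_u-f(y)\ge0\ \ (u\in W,\ f\in\mathcal G_u).$$

This polyhedron depends only on $J$, $K$ and $z$. The restriction $c|_J$ is one of its vertices. Indeed, a direction that preserves all constraints holding with equality at $c|_J$ vanishes on $K$ by Step 2. It then vanishes on $W$, because each $\mathcal G_u$ has an active function.

Choose $|J|$ linearly independent constraints that hold with equality at $c|_J$, and let $w$ be the sum of their normals. Then $c|_J$ is the unique minimizer of $w\cdot y$ over $C'$. By (5), the data $(J,K,z,w)$ determine $c$.

There are $2^{O(\sqrt m)}$ choices for $(J,K,z)$, and it remains to count the vectors $w$. Each chosen normal has entries in $\{0,\pm1\}$. It has at most two nonzero entries, or it is the incidence vector of a tight set. A tight set has at most four elements that are not light and at most three in $L_1\cup L_2\cup L_3$, hence at most seven outside $L^*$. So $w$ is an integer vector with

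$$\sum_{u\in J\setminus L^*}|w_u|\le7|J|,\qquad |w_u|\le|J|\quad\forall u\in J\cap L^*.$$

We choose in turn the set $J\cap L^*$, the entries on it, and the signs and absolute values of the other entries. By Lemma 2, the number of choices is at most

$$2^{|J|}\,(2|J|+1)^{4m^{1/4}}\,2^{|J|}\binom{8|J|}{|J|}=2^{O(\sqrt m)}.\qquad\square$$

### 5.4 A generic constraint for small sub-action sets

A *box* is a product $T_1\times\dots\times T_n$ of nonempty sets $T_i\subseteq A_i$. Each box contained in $X$ gives a valid inequality

$$\sum_ix(A_i\setminus T_i)\ge1.\tag{7}$$

The constraint of Waserhole et al. (2013) that asks for at least one low price has this form.

**Proposition 6.** *Let $k\ge2$ and suppose that $|A_i|\le k$ for all $i$. There are $m^{O(k/\log k)}$ inequalities (7), and the relaxation they define has $\operatorname{gap}_d\le(nk)^{2d}$ for all $d$.*

**Proof:** Put $t=\lceil\sqrt k\rceil\ge2$. In a box contained in $X$, choose $t$ actions, possibly with repetitions, that together use $\min\{t,|T_i|\}$ elements of each side. There are at most $m^t$ possible lists. The list reveals the sides with $|T_i|\ge2$, of which there are at most $\log_2m$. There are thus at most $m$ ways to specify which sides have more than $t$ elements. These sides number at most $\log m/\log t$, and each has at most $2^k$ possible values. The other sides are determined by the list. Hence there are at most $m^{t+1+k/\log_2t}$ boxes.

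Let $x\in\Delta$ satisfy all inequalities (7), and let $u\in A_i$ have $x_u>0$. Put $T_i=\{u\}$, and put $T_j=\{v\in A_j:x_v\ge x_u/(nk)\}$ for $j\ne i$. These sets are nonempty, and the left side of (7) is less than $1$ for this box. The box therefore contains an allowed action $a^u$.

The vector $y=\sum_{u:\,x_u>0}x_u\chi^{a^u}$ lies in $\operatorname{cone}(P)$ and satisfies $y\ge x$. Each coordinate $y_v$ is a sum of at most $nk$ terms, each at most $nk\,x_v$. So the distortion is at most $(nk)^2$, and Theorem 1 applies. □

## 6 The number of constraints

Let $N_d(m,\rho)$ be the least $N$ such that every instance with at most $m$ forbidden actions has a relaxation of size at most $N$ with $\operatorname{gap}_d\le\rho$.

**Theorem 2.** *Uniformly in $m\ge9$, $\rho\in[1,\infty)$ and $d\ge2$,*

$$\log N_1(m,\rho)=\Theta\Big(m^{1/3}+\frac{\sqrt m}{\rho}\Big),\qquad\log N_d(m,\rho)=\Theta(\sqrt m).$$

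*The lower bounds hold with at most three events.*

**Proof:** For one state, the lower bound is the larger of those given by Proposition 1, with $q=1$ and $\ell=\lfloor m^{1/3}/2\rfloor$, and by Proposition 2, with $\ell=\lfloor\sqrt m/3\rfloor$. The upper bound follows from Proposition 5 if $\rho<16$, and from Proposition 4 with $h=\lfloor\rho/16\rfloor$ otherwise. For $d\ge2$, use Proposition 3 with $\ell=\lfloor\sqrt m\rfloor$, and Proposition 5. □

Let $N_d^{\mathrm{fin}}(m,k)$ be the least $N$ such that every instance with at most $m$ forbidden actions and at most $k$ sub-actions per event has a relaxation of size at most $N$ with finite $\operatorname{gap}_d$. The value of the gap may depend on the instance.

**Theorem 3.** *Let $\kappa=\min\{k,m^{1/3}\}$ if $d=1$, and $\kappa=\min\{k,\sqrt m\}$ if $d\ge2$. Uniformly in $m\ge9$, $k\ge2$ and $d\ge1$,*

$$N_d^{\mathrm{fin}}(m,k)=m^{\Theta(\kappa/\log\kappa)}.$$

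**Proof:** If $\kappa=k$, the upper bound is Proposition 6. Otherwise it is Proposition 4 with $h=m$ for $d=1$, and Proposition 5 for $d\ge2$.

If $\kappa\le m^{1/3}$, the lower bound is Proposition 1 with $\ell=\lfloor\kappa/2\rfloor$ and $q=\lfloor\log m/(3\log\kappa)\rfloor$. Otherwise $d\ge2$ and $\log m/\log\kappa<3$, and Proposition 3 with $\ell=\lfloor\kappa\rfloor$ gives the required bound $2^{\Omega(\kappa)}$. □

**Remark 1.** *The restriction on variables is necessary. The prefix decomposition of Angulo et al. (2015) carries over to arbitrary sub-action sets and writes $A\setminus X$ as a union of at most $nm$ boxes. Disjunctive programming (Balas, 1979) then gives an exact formulation of polynomial size. A few new variables are not enough, however. Eliminating $t$ variables from $N$ inequalities leaves at most $N^{t+1}$ inequalities, since an extreme ray of the projection cone is determined by a support of size at most $t+1$. So $t$ new variables per state divide the exponents of our lower bounds by at most $t+1$.*

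## A Counting lemmas

**Lemma 3.** *If $1\le\beta\le\alpha$, a set with at most $\alpha$ elements has at most $(e\alpha/\beta)^\beta$ subsets of size at most $\beta$. Moreover, $(eM/b^q)^b\le\exp(qM^{1/q})$ for all $M,b>0$ and $q\ge1$.*

**Proof:** The number of subsets is at most $(\alpha/\beta)^\beta(1+\beta/\alpha)^\alpha\le(e\alpha/\beta)^\beta$. For the second claim, $\ln y\le y-1$ gives

$$b+qb\ln(M^{1/q}/b)\le b+q(M^{1/q}-b)\le qM^{1/q}.\qquad\square$$

**Lemma 4.** *Let $D_1,D_2,D_4,\dots$ be disjoint sets with $|D_t|\le4m/t$. Their union has $2^{O(\sqrt m)}$ subsets $J$ with $|J\cap D_t|\le6t$ for all $t$, and each such subset has size $O(\sqrt m)$.*

**Proof:** The sets $D_t$ with $t>\sqrt m/2$ have at most $16\sqrt m$ elements in total. The others contribute at most $6\sqrt m$ elements to $J$. For $t\le\sqrt m/2$, Lemma 3 gives at most $(2m/t^2)^{6t}$ choices for $J\cap D_t$. The logarithm of this number is $O(m^{1/4}t^{1/2})$, and these bounds sum to $O(\sqrt m)$ over the powers of two $t\le\sqrt m/2$. □
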